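# Clustering in a 2d Pareto Front: the complexity of the ordered objectives between p-median and p-center

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting $K$ representatives among the $N$ points of a 2-dimensional Pareto front is polynomial for the p-median and the min-max p-center objectives. These are the two ends of the convex ordered median family, which weights the sorted distances with $\lambda_1\ge\dots\ge\lambda_N\ge0$. This paper proves a dichotomy for this family. For a fixed, polynomial-time computable weight sequence, the problem is polynomial if the sequence takes finitely many values. Otherwise it is not polynomial unless FPT = W[1]. With the Gini weights $\lambda_j=N-j+1$, it is strongly NP-hard.

A $(1+\varepsilon)$-approximation is computed in time $N^{O(1/\sqrt\varepsilon)}$ for all nonincreasing weights, and in time $2^{O(1/\sqrt\varepsilon)}N^{O(1)}$ for the Gini weights. Under Gap-ETH, with $\varepsilon$ part of the input, neither exponent can be replaced by $o(1/\sqrt\varepsilon)$. All the lower bounds hold for collinear points, so they also apply to ordered median location on paths and trees.

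**Keywords:** Dynamic programming ; Clustering algorithms ; ordered median problem ; complexity dichotomy ; approximation scheme ; Pareto front

## 1 Introduction

A bi-objective optimization method often returns far more non-dominated solutions than a decision maker can examine. Dupin, Talbi and Nielsen [9] proposed to keep the centers of an optimal clustering. They showed that the clusters can be taken to be intervals of the front, and derived a common dynamic programming algorithm for a median criterion and a center criterion. They asked which other criteria can be treated in this way, and saw the interval property as the critical point.

The p-median objective measures the average representation error, and the p-center objective measures the worst one. Location theory unifies them with the *ordered median* objective [14], which sorts the errors and gives larger weights to the larger ones. Every objective of this family has the interval property, and both ends of the family are polynomial. One could thus expect a single polynomial algorithm for the whole family.

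This paper proves that there is none unless P = NP, even on a line, and locates the boundary of tractability. Weights are nonnegative and nonincreasing throughout.

* **Exact solution (Theorem 2).** With $q$ distinct weights, a classical enumeration takes time $N^{O(q)}$. This exponent is optimal under ETH. Moreover, *no* polynomial-time computable sequence with infinitely many values gives a polynomial problem, unless FPT = W[1]. *Every* polynomial-time computable family of weights with $N^{\Omega(1)}$ distinct values gives an NP-hard problem.
* **Approximation (Theorems 1 and 3).** A factor $1+\varepsilon$ is reached in time $N^{O(1/\sqrt\varepsilon)}$. Under Gap-ETH, no algorithm does so for all $\varepsilon$ in time $N^{o(1/\sqrt\varepsilon)}$.

Section 2 fixes the notation and section 3 reviews earlier work. Section 4 contains the intermediate results, and section 5 derives the algorithm and the complexity theorems from them. Section 6 discusses their scope and section 7 concludes. The proofs of the four lemmas are in the Appendix.

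## 2 Problem statement and notation

A 2d Pareto front is a set $E=\{x_1,\dots,x_N\}\subset\mathbb R^2$ that can be indexed so that the first coordinate strictly increases and the second strictly decreases. We use this indexation and the Euclidean distance. Let $1\le K<N$. A *solution* is a set $S\subset E$ of $K$ centers, and $d_i(S)=\min_{y\in S}\|x_i-y\|$.

Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ with $\lambda_1>0$. For a nonnegative vector $d$ with sorted entries $d_{(1)}\ge\dots\ge d_{(N)}$, define
$$F_\lambda(d)=\sum_{j=1}^N\lambda_jd_{(j)}.$$
The *ordered median problem* minimizes the cost $F_\lambda(d(S))$. Its optimal value is denoted OPT.

The weights $(1,\dots,1)$ give the p-median problem, and $(1,0,\dots,0)$ the classical min-max p-center problem. (The center criterion optimized in [9] adds up the radii of the clusters, and is not considered here.) The *Gini weights* $\lambda_j=N-j+1$ give $F_\lambda(d)=\sum_{i\le j}\max(d_i,d_j)$.

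We denote by $q$ the number of distinct weights. A *jump* is an index $j<N$ with $\lambda_j>\lambda_{j+1}$, so there are $q-1$ jumps. Let $\mu_j=\lambda_j-\lambda_{j+1}$ for $j<N$, $\mu_N=\lambda_N$, and $\Lambda(j)=\lambda_1+\dots+\lambda_j$. Let $T_j(d)$ be the sum of the $j$ largest entries of $d$. Then
$$F_\lambda(d)=\sum_{j=1}^N\mu_jT_j(d)=\int_0^\infty\Lambda\big(\#\{i:d_i>x\}\big)\,dx.\tag{1}$$

A *line instance* consists of $N$ distinct rational points of $\mathbb R$. The isometry $x\mapsto(3x/5,-4x/5)$ maps it onto a Pareto front.

As in [9], upper bounds count arithmetic operations, square roots and comparisons. On line instances with rational weights, they also hold in the bit model, up to a polynomial factor. Lower bounds are in the bit model, and $|I|$ denotes the length of the input.

## 3 State-of-the-art

### 3.1 Clustering on a line and in a 2d Pareto front

Dynamic programming for the p-median problem on a line is classical [12], and $O(N\log N)$ time is now known for every $K$ [7]. For 2d Pareto fronts, polynomial algorithms are known for p-median [9], for sums of powers of distances [10], and for p-center [4, 11].

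### 3.2 The ordered median problem

Polynomial algorithms on paths and trees are known for special weights. These include the centdian weights $(a,b,\dots,b)$ [20], the sum of the $k$ largest distances [19], and weights taking two values [13]. For general weights, with facilities allowed along the edges, no polynomial finite dominating set exists even on a path [17]. This excludes one method but is not a hardness result. We are not aware of an earlier NP-hardness proof on a line or on a tree for nonincreasing weights.

Aouad and Segev [1] obtained a factor $2+\varepsilon$ on trees. Constant factors are known in general metrics [3, 5]. The closest earlier work to our algorithm is that of Chakrabarty and Swamy [5], who make the objective separable by guessing rounded thresholds. Combined with exact dynamic programming, such guessing gives a factor $1+\varepsilon$ with an exponent of order $1/\varepsilon$.

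We use the same linearization, which rests on an identity found in Ogryczak and Tamir [15]. Theorem 1(a) is a direct application of it and is not claimed as new. The exponent $1/\sqrt\varepsilon$ comes from combining it with Bronshtein's entropy bound for convex functions [2].

### 3.3 Complexity hypotheses

For a loopless multigraph $G$, let $u(G)$ be the least number of edges left uncut by a bipartition. We use the following known facts.

* **(H1)** Computing $u(G)$, which is the Max-Cut problem, is NP-hard.
* **(H2)** The $k$-Clique problem on $n$ vertices has no algorithm in time $f(k)n^{O(1)}$ unless FPT = W[1]. Under the Exponential Time Hypothesis (ETH), it has none in time $f(k)n^{o(k)}$ [6]. Here $f$ is any computable function.
* **(H3)** Gap-ETH [8] states that, for some $\delta>0$, satisfiable 3-CNF formulas of size $m$ cannot be distinguished in time $2^{o(m)}$ from those in which every assignment falsifies a fraction $\delta$ of the clauses. By the linear-size reductions of [16], it implies the following for some $\gamma>0$. Given $G$ with $m$ edges and a number $u_0$, the cases $u(G)\le u_0$ and $u(G)\ge u_0+\gamma m$ cannot be distinguished in time $2^{o(m)}$.

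## 4 Intermediate results

### 4.1 Separable costs

The first proposition is the usual dynamic program [9, 12], written for an arbitrary function of the distance.

**Proposition 1.** *Let $\varphi$ be a real function tabulated on the pairwise distances of $E$. A solution minimizing $\sum_i\varphi(d_i(S))$ can be computed in $O(N^3)$ time.*

**Proof:** Both coordinates are monotone along $E$, so $\|x_i-x_a\|$ increases when $a$ moves away from $i$. The nearest center of $x_i$ is thus one of the two centers that surround it in the indexation. Add fictitious points $x_0,x_{N+1}$ at infinite distance. For $a<b$ with $(a,b)\ne(0,N+1)$, let
$$c_{a,b}=\sum_{a<i<b}\varphi\big(\min(\|x_i-x_a\|,\|x_i-x_b\|)\big).$$
Solutions correspond, with the same cost, to increasing paths from $0$ to $N+1$ with $K+1$ arcs. The $c_{a,b}$ are computed in $O(N^3)$ time. The recursion $C_{b,1}=c_{0,b}$, $C_{b,k}=\min_{0<a<b}(C_{a,k-1}+c_{a,b})$ and backtracking take $O(KN^2)$ time. □

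For $t\in\mathbb R^N$, define $\varphi_t(x)=\sum_j\mu_j(x-t_j)^+$, where $y^+=\max(y,0)$.

**Lemma 1.** *For all $d$ and $j$,*
$$T_j(d)=\min_{\theta\in\mathbb R}\Big(j\theta+\sum_i(d_i-\theta)^+\Big),\tag{2}$$
*and $\theta=d_{(j)}$ is a minimizer. Let $d^*_1\ge\dots\ge d^*_N$ be the distances of a solution. Let $t$ be nonincreasing with $t_j\ge d^*_j$ for all $j$, and let $\varphi\ge\varphi_t$ on $[0,\infty)$. If $S$ minimizes $\sum_i\varphi(d_i(S))$, then*
$$F_\lambda(d(S))\le F_\lambda(t)+\sum_j(\varphi-\varphi_t)(d^*_j).\tag{3}$$

### 4.2 A small family approximating all convex functions

The next lemma is an explicit form of the one-dimensional bound of [2].

**Lemma 2.** *For each integer $r\ge1$, one can enumerate in time $2^{O(r)}$ a family $\Psi_r$ of at most $2^{5r}$ functions, each evaluable in $O(r)$ time, with the following property. For every convex $\psi$ on $[0,1]$ with $\psi(0)=0$ and slopes in $[0,1]$, some $\tilde\psi\in\Psi_r$ satisfies $\psi\le\tilde\psi\le\psi+2/r^2$ on $[0,1]$.*

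### 4.3 Encoding cuts on a line

Two conventions are used in all the constructions.

**(C1)** An instance is a union of *gadgets* of diameter at most some $W\ge1$, separated by gaps larger than $(N+1)W$. If every gadget has a center, each point is served inside its gadget and the cost is at most $\lambda_1NW$. Otherwise the cost exceeds $\lambda_1NW+\lambda_1$.

**(C2)** Moving each point by at most $\zeta$ changes the cost of any solution by at most $2\zeta N\lambda_1$. Coincident points may thus be used, and separated afterwards with an arbitrarily small error.

The gadget of a vertex $v$ has an origin $c_v$. It contains two *twins* $c_v\pm1$ and some *mirror pairs*. The mirror pair $(a,o)$, with level $a\ge4$ and offset $|o|\le1/2$, consists of the two points $c_v-o\pm a$. If the center is the twin $c_v+\sigma_v$, with $\sigma_v\in\{-1,1\}$, the twins have distances $0$ and $2$. The pair then has distances
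$$a+1+\sigma_vo\qquad\text{and}\qquad a-1-\sigma_vo.\tag{4}$$
They lie in the *upper* and *lower windows* of the pair, which are the closed intervals of radius $|o|$ around $a+1$ and $a-1$.

**Lemma 3.** *Suppose that an instance consists of vertex gadgets and of gadgets with one or two points, and that $K$ is the number of gadgets. Then some optimal solution has one center per gadget, and this center is a twin in every vertex gadget.*

Only such solutions are considered in this section. Their cost is a function of the signs $\sigma_v$.

An *arc* $(v,v')$ with level $a$, offset $o>0$ and multiplicity $\nu$ consists of $\nu$ pairs $(a,o)$ in the gadget of $v$ and $\nu$ pairs $(a,-o)$ in the gadget of $v'$. In the constructions below, its two windows meet no other window and contain no other distance. Each window then occupies $2\nu$ consecutive ranks, which do not depend on the signs.

Split each window into two groups of $\nu$ ranks, and let $w_1\ge w_2\ge w_3\ge w_4$ be the total weights of the four groups. Put $\alpha=\sigma_v$ and $\beta=-\sigma_{v'}$. By (4), the arc contributes a constant plus
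$$o\big[(w_1-w_4)\max(\alpha,\beta)+(w_2-w_3)\min(\alpha,\beta)\big].$$
With $A=w_1+w_2-w_3-w_4$ and $B=w_1-w_2+w_3-w_4$, this equals
$$oA\,\frac{\sigma_v-\sigma_{v'}}2+oB\,\mathbf 1[\sigma_v=\sigma_{v'}].\tag{5}$$
Each edge of a graph is represented by two opposite arcs.

**Proposition 2.** *Let $G$ have $n$ vertices and $m\ge1$ edges. Let $\lambda\in\mathbb Q^N$ be any weight vector with $q\ge8m+6n+5$. One can compute in polynomial time a line instance with these weights, and rationals $C$ and $\kappa>0$, such that $\mathrm{OPT}=C+2\kappa\,u(G)$. For the Gini weights, $\kappa=1$, $\mathrm{OPT}\le4N^3$, and the coordinates are polynomially bounded multiples of $1/2$.*

**Proof:** Let $h=2m+n$. Among the first $4h$ jumps, at least $2h$ have the same parity. Taking every second one gives jumps $j_1<\dots<j_h$ of equal parity, at least 4 apart. At least $2n+4$ jumps follow $j_h$, so $N\ge j_h+2n+5$. Assign one chosen jump to each arc and one to each vertex.

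Let $j_0\in\{1,2\}$ have the parity of the chosen jumps. Divide the ranks $j_0,\dots,j_h+3$ into slots $\{j,j+1\}$, and set $a(j)=4(N-j)$. The slots are filled as follows.

* An arc with jump $j$ has level $a(j)$ and multiplicity 1. It fills the ranks $j,\dots,j+3$.
* A vertex $v$ with jump $j$ receives a pair $(a(j),o_v)$. It fills the ranks $j,j+1$.
* Every other slot $\{j,j+1\}$ is filled by a pair $(a(j),0)$ in the first vertex gadget.

If $j_0=2$, add a gadget of two points at distance $4N$, which fills rank 1. At most $j_h+2n+4$ points have been used, counting the twins. Add one-point gadgets to reach $N$ points, and let $K$ be the number of gadgets. Distinct levels differ by at least 8, so the points are distinct and the ranks are as announced.

For an arc with jump $j$, we have $B\ge\lambda_j-\lambda_{j+1}>0$. Give this arc the offset $\kappa/B$. The pair of a vertex $v$ with jump $j$ contributes a constant plus $(\lambda_j-\lambda_{j+1})o_v\sigma_v$. Choose $o_v$ to cancel the sum of the terms in $\sigma_v$ coming from the first part of (5). All offsets are proportional to $\kappa$, which we fix so that the largest absolute offset is $1/2$. The cost is now a constant plus $2\kappa$ per uncut edge, and Lemma 3 gives the formula.

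For the Gini weights, $A=4$ and $B=2$ for every arc. The linear terms of opposite arcs cancel, so $o_v=0$ and $\kappa=1$. All distances to the centers are at most $4N$, hence $\mathrm{OPT}\le4N^3$. □

The next construction spreads the edges over logarithmically many distance scales. This reduces the constant part of the cost by a factor of order $\log^2m$.

**Proposition 3.** *Let $G$ have $m\ge4$ edges and no isolated vertex. One can compute in polynomial time weights, a multiset of $N=O(m^2)$ points of $\mathbb R$, and numbers $K,C$, such that $\mathrm{OPT}=C+u(G)=O(m^3/\log^2m)$.*

**Proof:** Let $R=\lfloor\frac12\log_2m\rfloor$. Let $h$ be the least multiple of $2^R$ with $Rh\ge2m$, so that $h=O(m/R)$. Add disjoint edges until there are $Rh$ arcs, which leaves $u(G)$ unchanged. Divide the arcs into classes $s=0,\dots,R-1$ of size $h$, with opposite arcs in the same class.

Index the arcs of class $s$ by the integer pairs $(z,i)$ with $h/2^s\le z<2h/2^s$ and $0\le i<2^s$. The arc $(z,i)$ receives
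$$a=4z+i2^{-s},\qquad o=2^{-s-2},\qquad\nu=4^s.$$
Different classes use different values of $z$, and all windows are disjoint. In decreasing order of distance, each $z$ contributes its $2^s$ upper windows and then its $2^s$ lower windows, in the same order of arcs.

Class $s$ thus fills $4h$ consecutive groups of $4^s$ ranks. Give each rank of its group number $l$, for $0\le l<4h$, the weight $2^{-s}(8h-l)$. The last ranks, those of the twins, get weight 0. These weights are nonincreasing. Let $K$ be the number of vertices.

In class $s$ we have $B=2^{s+1}$, so $oB=1/2$. The lower window of each arc comes $2^{s+1}$ groups after its upper window, so $A$ is constant on the class. The linear terms of opposite arcs therefore cancel in (5). By Lemma 3, $\mathrm{OPT}=C+u(G)$ for a computable constant $C$.

Class $s$ has $4h4^s$ points, whose weights and distances are at most $8h2^{-s}$. Hence $\mathrm{OPT}\le256Rh^3=O(m^3/R^2)$. Finally, $N=O(h4^R+Rh)=O(m^2)$. □

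### 4.4 Encoding cliques on a line

Proposition 2 needs many jumps. To handle sequences whose jumps are arbitrarily rare, we use gadgets with many states.

In this section, $\lambda_1\ge\lambda_2\ge\dots>0$ is an infinite rational sequence, with $\lambda_j$ computable in time polynomial in $j$. An instance with $N$ points uses its first $N$ terms. We set $\lambda'_j=\lambda_{2j-1}+\lambda_{2j}$.

A *selection instance* consists of nonempty lists $\mathcal L_1,\dots,\mathcal L_s$. The list $\mathcal L_g$ contains $D_g$ rational vectors of $[0,X]^{p_g}$, where $X$ and $p_g$ are positive integers. A choice of one vector per list gives by concatenation a vector $y$ of length $p=\sum_gp_g$. We denote by SEL the least value of $F_{\lambda'}(y)$.

**Lemma 4.** *Let $k\ge3$. Let $j_1,\dots,j_k$ satisfy $j_1>\binom k2$, $j_{v+1}\ge j_v+k-1$ and $\lambda'_{j_v}>\lambda'_{j_v+1}$. Put $\gamma=\frac1k\min_v(\lambda'_{j_v}-\lambda'_{j_v+1})$. Given a graph with $n$ vertices and at least one edge, one can compute in time polynomial in $n$ and $j_k$ a number $V$ and a selection instance with $X=O(nj_k)$, such that $\mathrm{SEL}=V$ if the graph has a $k$-clique, and $\mathrm{SEL}\ge V+\gamma$ otherwise.*

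**Proposition 4.** *Given a selection instance and a rational $\gamma>0$, one can compute a line instance and rationals $C$ and $\xi>0$ such that*
$$|\mathrm{OPT}-C-\xi\,\mathrm{SEL}|\le\xi\gamma/3.$$
*The time is polynomial in the input length, $X$ and $\lambda_1/\gamma$.*

**Proof:** We first build an instance whose optimal solutions correspond to all the possible choices. A small perturbation then makes the cost depend on the choice.

*Parameters.* Let $D=\sum_gD_g$ and $Q=2\sum_g(D_g-1)p_g$. We may assume $Q>0$, by repeating a vector if necessary. Let $Z=\lceil4QX\lambda_1/\gamma\rceil$. The sequence $\lambda$ decreases by at most $\lambda_1$ in total, so some $Y\in\{0,Q,\dots,(Z-1)Q\}$ satisfies
$$\lambda_{2p+Y+1}-\lambda_{2p+Y+Q}\le\frac{\lambda_1}Z\le\frac{\gamma}{4QX}.\tag{6}$$
Set $n_0=2p+Y+Q$, $M=2n_0$, $\rho=4D+2$ and $P=2\rho+2$.

*The unperturbed instance.* The gadget of $\mathcal L_g$ contains:

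* the *heavy sites* $A_i=iP$ for $0\le i<D_g$ and $B_i=iP+2$ for $0<i\le D_g$, each holding $M$ coincident points;
* for $0\le i<D_g$, the *clump* $i$, made of $2p_g$ points at $iP+\rho+2$.

The clumps are matched with the vectors of $\mathcal L_g$. *Cell* $i$ consists of those of $A_i,B_i$ that exist. Clump $i$ is at distance $\rho$ from $B_i$ and $A_{i+1}$, and at distance $\rho+2$ from $A_i$ and $B_{i+1}$. We add $Y$ gadgets of two points at distance $\rho+1$, and set $K=Y+\sum_g(D_g+1)$.

Call a solution *regular* if it has one center in each cell and one in each two-point gadget. In a list gadget, it defines a word over $\{A,B\}$ that starts with $A$ and ends with $B$. Clump $i$ is *selected* if cells $i,i+1$ read $AB$. Its distance is then $\rho+2$, and otherwise it is $\rho$.

Each list gadget has at least one selected clump. It has exactly one if and only if its word is $A\cdots AB\cdots B$. Call a regular solution *canonical* if this holds in every list gadget. Canonical solutions realize exactly the choices of one vector per list. By (1), they all cost
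$$C_0=\Lambda(2p)+\Lambda(2p+Y)+(\rho-2)\Lambda(n_0)+2\Lambda\big(n_0+M(D-s)\big).$$

*Every other solution costs at least $C_0+\lambda_{2p+1}$.* Consider first a regular solution that is not canonical. Every count in (1) is at least its canonical value, and the count on $[\rho+1,\rho+2)$ exceeds $2p$. This gives the bound. If some gadget has no center, the bound follows from (C1).

Now suppose that every gadget has a center, and that every heavy site is at distance less than $\rho+2$ from a center. We show that the solution is regular. The site $A_i$ needs a center in cell $i$ or clump $i-1$. The site $B_i$ needs one in cell $i$ or clump $i$.

The sets "cell $i$ with clump $i-1$", for $0\le i<D_g$, together with cell $D_g$, are therefore $D_g+1$ disjoint sets that each contain a center. With the two-point gadgets, they use all $K$ centers. So each set has exactly one center, and clump $D_g-1$ has none. If a clump $i\ge1$ has no center, then $B_i$ forces a center in cell $i$, and clump $i-1$ has none. By downward induction no clump has a center, and the solution is regular.

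In the remaining case, some heavy site is at distance at least $\rho+2$ from all centers. The cost is then at least $(\rho+2)\Lambda(M)$. Since the weights are nonincreasing,
$$\begin{aligned}(\rho+2)\Lambda(M)-C_0&\ge\lambda_{2p+1}+(\rho-2)\big[\Lambda(M)-\Lambda(n_0)\big]-2\big[\Lambda(n_0+M(D-s))-\Lambda(M)\big]\\&\ge\lambda_{2p+1}+4Dn_0\lambda_M-2MD\lambda_M=\lambda_{2p+1}.\end{aligned}$$

*The perturbation.* Let $N$ be the number of points and $\xi=\lambda_{2p+1}/(5XN\lambda_1)$. If clump $i$ is matched with $(y_1,\dots,y_{p_g})$, move its points to
$$iP+\rho+2\pm\xi(X-y_l),\qquad l=1,\dots,p_g.$$
By (C2), each cost changes by at most $\frac25\lambda_{2p+1}$, so the optimal solutions are still canonical. As $\xi X\le1/5$, the distances near $\rho+2$, $\rho+1$, $\rho$ and $2$ remain in this order.

Consider a canonical solution with choice $y$. The selected clumps give each distance $\rho+2-\xi X+\xi y_l$ twice, and fill the ranks $1,\dots,2p$. They contribute a constant plus $\xi F_{\lambda'}(y)$.

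Each other clump is served from one side, and gives the distances $\rho\pm\xi(X-y_l)$ for its own vector. These $Q$ distances fill the ranks $2p+Y+1,\dots,2p+Y+Q$, and their deviations from $\rho$ sum to zero. By (6), their contribution differs from its unperturbed value by at most $Q\cdot\xi X\cdot\gamma/(4QX)=\xi\gamma/4$.

All other distances are unchanged. Finally, separate the coincident points with an error of at most $\xi\gamma/12$, using (C2). □

## 5 Dynamic Programming algorithm and complexity

### 5.1 The algorithm

The exact algorithm and the two approximation schemes differ only in the family $\Phi$ given to Algorithm 1.

```
Algorithm 1: ordered median clustering in a 2d Pareto front

Input: the front E, the number K, the weights λ, a finite family Φ of functions
sort E
for each φ in Φ
    tabulate φ on the pairwise distances of E
    compute a solution S_φ minimizing Σ φ(d_i(S)) with Proposition 1
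end for
return a solution S_φ with the least cost F_λ(d(S_φ))
```

**Theorem 1.** *Let $E$ be a 2d Pareto front, let the weights be nonnegative and nonincreasing, and let $0<\varepsilon\le1$. With a suitable family $\Phi$, Algorithm 1 computes:*

*(a) an optimal solution in time $O(N^{2q+1})$;*

*(b) a $(1+\varepsilon)$-approximate solution in time $N^{O(1/\sqrt\varepsilon)}$;*

*(c) a $(1+\varepsilon)$-approximate solution in time $2^{O(L/\sqrt\varepsilon)}N^{O(1)}$, if $L\ge1$ and $\lambda_j-\lambda_{j+1}\le L\lambda_1/N$ for all $j<N$. The Gini weights satisfy this with $L=1$.*

**Proof:** Let $d^*_1\ge\dots\ge d^*_N=0$ be the distances of an optimal solution. Since $K<N$, we have $d^*_1>0$.

(a) By (3), it is enough that $\Phi$ contains $\varphi_{d^*}$. This function is determined by the values $d^*_j$ at the $q-1$ jumps. Each of them is one of at most $N^2$ pairwise distances, and each candidate is processed in $O(N^3)$ time.

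(b) Let $\eta=\varepsilon/6$ and $r=\lceil4/\sqrt\varepsilon\rceil$. Consider the grid $d^*_1(1+\eta)^{-i}$, $0\le i\le H$, where $H$ is the least integer with $(1+\eta)^{-H}\le\eta/N$. Let $t_j$ be the least grid value that is at least $d^*_j$. Then $t_j\le(1+\eta)d^*_j+\eta d^*_1/N$, so $F_\lambda(t)\le(1+2\eta)\mathrm{OPT}$.

Divide the ranks into $\ell=\lfloor\log_2N\rfloor+1$ blocks $\mathcal B=\{J,\dots,\min(2J-1,N)\}$, for $J=1,2,4,\dots$ For one block, put
$$b=t_J,\qquad a=t_{\max\mathcal B},\qquad\bar\mu=\sum_{j\in\mathcal B}\mu_j,\qquad\varphi_{\mathcal B}(x)=\sum_{j\in\mathcal B}\mu_j(x-t_j)^+.$$
The function $\varphi_{\mathcal B}$ vanishes for $x\le a$, and is affine with slope $\bar\mu$ for $x\ge b$. If $(b-a)\bar\mu=0$, set $\tilde\varphi_{\mathcal B}=\varphi_{\mathcal B}=\bar\mu(x-a)^+$. Otherwise, Lemma 2 applies to
$$\psi(\tau)=\frac{\varphi_{\mathcal B}(a+(b-a)\tau)}{(b-a)\bar\mu}$$
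and gives $\tilde\psi\in\Psi_r$. Let $\tilde\varphi_{\mathcal B}$ be $0$ for $x\le a$ and $(b-a)\bar\mu\,\tilde\psi\big(\frac{x-a}{b-a}\big)$ on $(a,b]$, and continue it with slope $\bar\mu$ beyond $b$. In both cases,
$$0\le\tilde\varphi_{\mathcal B}(x)-\varphi_{\mathcal B}(x)\le\frac{2b\bar\mu}{r^2}\,\mathbf 1[x>a].$$

For $j\ge\max\mathcal B$ we have $d^*_j\le t_j\le a$, so fewer than $2J$ of the $d^*_j$ exceed $a$. Also $Jb\le T_j(t)$ for every $j\in\mathcal B$. Hence
$$\sum_{j=1}^N(\tilde\varphi_{\mathcal B}-\varphi_{\mathcal B})(d^*_j)\le\frac{4Jb\bar\mu}{r^2}\le\frac4{r^2}\sum_{j\in\mathcal B}\mu_jT_j(t).$$
Take $\varphi=\sum_{\mathcal B}\tilde\varphi_{\mathcal B}$. By (1) and (3), the cost of $S_\varphi$ is at most
$$(1+4/r^2)F_\lambda(t)\le(1+\varepsilon/4)(1+\varepsilon/3)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

The function $\varphi$ is determined by $d^*_1$, a monotone sequence of $2\ell$ grid values, and $\ell$ members of $\Psi_r$. Let $\Phi$ contain all the functions described by such data. Since $H/\ell=O(\eta^{-2})$,
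$$|\Phi|\le N^2\binom{H+2\ell}{2\ell}2^{5r\ell}\le N^2\eta^{-O(\ell)}2^{5r\ell}=N^{O(1/\sqrt\varepsilon)}.$$

(c) Normalize $\lambda_1=1$. Rescale the distances so that the mean of the $d^*_j$ lies in $(1/2,1]$. The new unit can be taken of the form $d^*_12^{-i}$ with $0\le i\le\log_2N$, which leaves $O(N^2\log N)$ possibilities. Define
$$\psi(\tau)=\frac1{2L}\sum_j\mu_j\big((1+d^*_j)\tau-d^*_j\big)^+.$$
As $d^*_N=0$, we have $\sum_j\mu_j(1+d^*_j)\le1+L\le2L$. So Lemma 2 applies to $\psi$, and we use it with $r=\lceil6L/\sqrt\varepsilon\rceil$.

We have the identity $\varphi_{d^*}(x)=2L(1+x)\,\psi\big(\frac x{1+x}\big)$. Define $\varphi$ by replacing $\psi$ with $\tilde\psi$. Then $0\le\varphi-\varphi_{d^*}\le4L(1+x)/r^2$, so the last sum in (3) is at most $8LN/r^2$.

On the other hand, $\lambda_j\ge1-L(j-1)/N$ gives $\Lambda(N)\ge N/(2L)$. Chebyshev's sum inequality gives $\mathrm{OPT}\ge\Lambda(N)/2\ge N/(4L)$. The relative error is therefore at most $32L^2/r^2\le\varepsilon$. The family $\Phi$ ranges over the possible units and over $\Psi_r$. □

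### 5.2 The boundary of exact tractability

**Theorem 2.** *Weights are nonnegative, nonincreasing and rational. All the lower bounds below hold for line instances.*

*(a) (Dichotomy.) Fix an infinite sequence $\lambda$ with $\lambda_1>0$ and with $\lambda_j$ computable in time polynomial in $j$. Let instances with $N$ points use its first $N$ terms. If $\lambda$ takes finitely many values, the problem is polynomial on 2d Pareto fronts. Otherwise it is not polynomial unless FPT = W[1].*

*(b) With the weights in the input, no algorithm runs in time $f(q)|I|^{o(q)}$ for a computable $f$, unless ETH fails.*

*(c) Fix $c>0$ and weight vectors $\lambda^{(N)}\in\mathbb Q^N$, computable in time polynomial in $N$, with at least $N^c$ distinct values for all large $N$. Then the problem is NP-hard. For the Gini weights, it is strongly NP-hard.*

**Proof:** (a) The first case is Theorem 1(a). Suppose that $\lambda$ takes infinitely many values. Then all its terms are positive. The equality $\lambda'_j=\lambda'_{j+1}$ forces $\lambda_{2j-1}=\lambda_{2j+2}$, so $\lambda'$ also has infinitely many jumps.

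Given $k$, a search therefore finds indices $j_1,\dots,j_k$ as in Lemma 4. These indices and $\gamma$ are computable functions of $k$ alone. Lemma 4 and Proposition 4 transform a graph into a line instance in time $f(k)n^{O(1)}$. The graph has a $k$-clique if and only if $\mathrm{OPT}\le C+\xi(V+\gamma/2)$. We conclude with (H2).

(b) Given $k$, take $j_v=\binom k2+1+(v-1)(k-1)$ and $\lambda_i=1+\#\{v:i\le2j_v\}$. Then $\gamma=2/k$ and $q=k+1$. The same reduction now runs in time polynomial in $n$ and $k$, and (H2) applies.

(c) Given $G$, choose $N$ polynomial in its size with $N^c\ge8m+6n+5$. Apply Proposition 2 and (H1). For the Gini weights, doubling the coordinates makes all the numbers polynomially bounded integers. □

### 5.3 Optimality of the approximation exponent

**Theorem 3.** *Assume Gap-ETH, and let $g(\varepsilon)=o(1/\sqrt\varepsilon)$ as $\varepsilon\to0$. No algorithm, given a line instance and $\varepsilon$, computes a $(1+\varepsilon)$-approximate solution:*

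*(a) in time $N^{g(\varepsilon)}|I|^{O(1)}$ for all nonincreasing weights; or*

*(b) in time $2^{g(\varepsilon)}|I|^{O(1)}$ for the Gini weights.*

**Proof:** Take an instance of (H3) with $m$ edges, and delete its isolated vertices.

(a) Apply Proposition 3, and separate the coincident points with an error of at most $\gamma m/4$. Then $\mathrm{OPT}=O(m^3/\log^2m)$. Moreover, $\mathrm{OPT}\le C+u_0+\gamma m/4$ in the first case of (H3), and $\mathrm{OPT}\ge C+u_0+3\gamma m/4$ in the second. An approximation with $\varepsilon=c\log^2m/m^2$ separates the two cases, for a small constant $c>0$. Here $g(\varepsilon)=o(m/\log m)$ and $\log N=O(\log m)$. The total time is $2^{o(m)}$, which contradicts (H3).

(b) Apply Proposition 2 to the Gini weights with $N=8m+6n+5=O(m)$. Then $\mathrm{OPT}=O(m^3)$, and the two cases differ by at least $2\gamma m$. They are separated with $\varepsilon=c/m^2$, again in time $2^{o(m)}$. □

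## 6 Discussions

### 6.1 Importance of hypotheses

Between consecutive centers $x_a,x_b$, the difference $\|x_i-x_a\|-\|x_i-x_b\|$ increases with $i$. The nearest-center clusters of *every* solution are thus intervals. Theorem 2 shows that the interval property is not sufficient for a polynomial algorithm, unless P = NP.

Equation (5) shows what else is involved. Two clusters interact when their distances compete for ranks with different weights, however far apart the clusters are on the front. A bounded number of such interactions can be removed by guessing thresholds. An unbounded number can encode a clique.

### 6.2 Relations with other results from the literature

Theorem 2 explains why the exact algorithms of [13, 19, 20] all use few distinct weights. For instance, the harmonic weights $1/j$ and the geometric weights $2^{-j}$ are NP-hard on a path by part (c).

The results extend to trees with positive edge lengths, with centers at vertices. The lower bounds hold because a line instance is a path. For the upper bounds, Tamir [18] minimizes $\sum_i\varphi(d_i(S))$ on a tree in $O(KN^2)$ time for any nondecreasing $\varphi$. In the proof of Theorem 1, $\varphi_t$ and the upper bounds on $\varphi-\varphi_t$ are nondecreasing. We may therefore replace $\varphi$ by its running maximum over the pairwise distances without affecting the estimates. Theorems 1, 2 and 3 thus hold on trees.

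### 6.3 Limits of the results

Theorem 3 uses values of $\varepsilon$ that decrease with $N$. For general weights, it does not exclude a time $f(\varepsilon)N^{O(1)}$ with a fast-growing $f$.

The dichotomy concerns fixed sequences. For weights that depend on $N$, we classify the families with $q=O(1)$ and those with $q=N^{\Omega(1)}$, but not all the intermediate ones. Non-monotone weights are not treated.

## 7 Conclusion and perspectives

This paper studied the convex ordered median objectives on a 2d Pareto front. Among fixed, polynomial-time computable weight sequences, exactly those with finitely many values are polynomial, unless FPT = W[1]. All nonincreasing weights admit an approximation scheme in time $N^{O(1/\sqrt\varepsilon)}$, and Gap-ETH excludes time $N^{o(1/\sqrt\varepsilon)}$. The same statements hold on paths and trees.

Two questions remain open here. Can a factor $1+\varepsilon$ be obtained in time $f(\varepsilon)N^{O(1)}$ for all nonincreasing weights? Does a polynomial-time approximation scheme exist for every monotone symmetric norm of the distances?

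## Appendix: Proofs of the lemmas

**Proof of Lemma 1:** Summing $d_i\le\theta+(d_i-\theta)^+$ over the $j$ largest entries gives $T_j(d)\le j\theta+\sum_i(d_i-\theta)^+$. Equality holds at $\theta=d_{(j)}$, which proves (2).

Put $b=\sum_j\mu_jjt_j$. By (1) and (2), $F_\lambda(d)\le b+\sum_i\varphi_t(d_i)$ for every $d$, with equality for $d=t$. Therefore
$$F_\lambda(d(S))\le b+\sum_i\varphi(d_i(S))\le b+\sum_j\varphi_t(d^*_j)+\sum_j(\varphi-\varphi_t)(d^*_j).$$
Since $\varphi_t$ is nondecreasing and $d^*\le t$, the first two terms add up to at most $F_\lambda(t)$. □

**Proof of Lemma 2:** Extend $\psi$ to $\mathbb R$ with slope 0 on the left and slope 1 on the right. Consider its Moreau envelope
$$e(x)=\min_y\big(\psi(x-y)+y^2/2\big).$$
It is convex, has slopes in $[0,1]$, and satisfies $e(0)=0$. Let $\tau\in[0,1]$, and let $g\in[0,1]$ be a subgradient of $\psi$ at $\tau$. Bounding $\psi$ from below by its supporting line gives $e(x)\ge\psi(\tau)+g(x-\tau)-g^2/2$. Together with the choice $y=x-\tau$, this yields
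$$\psi(\tau)-\tfrac12(x-\tau-g)^2\le e(x)-\tfrac12(x-\tau)^2\le\psi(\tau).\tag{7}$$

For $0\le i\le2r$, let $z_i=\lceil r^2e(i/r)\rceil$, and define
$$\tilde\psi(\tau)=\max_{0\le i\le2r}\Big(\frac{z_i+1}{r^2}-\frac12\Big(\frac ir-\tau\Big)^2\Big).$$
The right inequality of (7) gives $\tilde\psi\le\psi+2/r^2$. Some $i$ satisfies $|i/r-\tau-g|\le1/(2r)$, and the left inequality then gives $\tilde\psi(\tau)\ge\psi(\tau)$.

The $2r$ numbers $v_i=r^2\big(e(\frac{i+1}r)-e(\frac ir)\big)$ are nondecreasing and lie in $[0,r]$. Moreover, $z_0=0$ and $z_{i+1}-z_i\in\{\lfloor v_i\rfloor,\lfloor v_i\rfloor+1\}$. So $\tilde\psi$ is determined by a nondecreasing sequence in $\{0,\dots,r\}^{2r}$ and by $2r$ bits. Let $\Psi_r$ be the family of all functions defined by such data. It has at most $\binom{3r}r2^{2r}\le2^{5r}$ members. □

**Proof of Lemma 3:** By (C1), an optimal solution has one center per gadget. Suppose that the center $c_v+y$ of a vertex gadget is not a twin, so that $|y|\ge7/2$. Move it to either twin.

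For a mirror pair $(a,o)$, the larger distance was $a+|y+o|\ge a+3$, and it becomes at most $a+3/2$. The sum of the two distances was at least $2a$, and it becomes $2a$. For the two twins, the larger distance and the sum were both at least 2, and both become 2.

For any two numbers, $(d_1-\theta)^++(d_2-\theta)^+=\max\big(0,\ \max(d_1,d_2)-\theta,\ d_1+d_2-2\theta\big)$. Hence $\sum_i(d_i-\theta)^+$ does not increase for any $\theta$. By (2) and (1), the cost does not increase. □

**Proof of Lemma 4:** Number the vertices of the graph $1,\dots,n$. Let $s=\binom k2$, $p=j_k+k-2$, $X=(2n+1)p$ and $\beta_j=(2n+1)(p-j)$. The *band* of $v\in\{1,\dots,k\}$ is the set of ranks $j_v,\dots,j_v+k-2$. Let $\bar w_v$ be the mean of $\lambda'$ on this band.

Number the pairs $v<v'$ by $g=1,\dots,s$. For each ordered pair $(a,b)$ of adjacent vertices, the list $\mathcal L_g$ contains
$$\Big(\beta_{j_v}+a,\quad\beta_{j_{v'}}+b,\quad\beta_g+2n-\frac{\bar w_va+\bar w_{v'}b}{\lambda'_g}\Big).$$
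To every vector of $\mathcal L_1$, append the constants $\beta_j$ for all ranks $j\in(s,p]$ that lie in no band. A choice then has $p$ entries in total.

As $g<j_1$, we have $\lambda'_g\ge\bar w_v,\bar w_{v'}$. Every entry thus lies between its base $\beta_j$ and $\beta_j+2n$. It follows that the third entry of list $g$ has rank $g$, each appended constant $\beta_j$ has rank $j$, and the $k-1$ entries with base $\beta_{j_v}$ fill the band of $v$.

Let $a_1\ge\dots\ge a_{k-1}$ be the vertices appearing in the band of $v$, and let $w_1\ge\dots\ge w_{k-1}$ be the values of $\lambda'$ on it. The value of the choice is a computable constant $V$ plus the sum, over the bands, of
$$\sum_i(w_i-\bar w_v)a_i=\frac1{k-1}\sum_{i<l}(w_i-w_l)(a_i-a_l).$$
This quantity is zero if all the $a_i$ are equal. Otherwise the term $(i,l)=(1,k-1)$ alone makes it at least $\gamma$. It vanishes for all bands exactly when the chosen pairs assign a single vertex to each $v$. These $k$ vertices are then pairwise adjacent, and conversely any $k$-clique gives such a choice. □
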